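# On Rosenbrock Valleys and the Limit Laws of an Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best objective value (outcome) of the $(1,\lambda)$ evolution strategy with constant step size and $\lambda\ge2$ Gaussian offspring, as the number of steps tends to infinity. The objective functions are $|x-x^*|^2+a(y-|x|^p)^2$ on $\mathbb R^d$, with $d\ge2$, $p\ge2$, $a>0$ and $|x^*|=1$. They include the Rosenbrock function, and in a given dimension random search has the same Weibull limit on all of them.

We determine the behavior of the evolution strategy for all these parameters. For $p=2$ it has the rate and the limit law of random search. For $p>2$ one exponent, which does not depend on the step size, decides between a Weibull limit, a limit of Mittag-Leffler type at a slower rate, and escape to infinity. For $p>2$ and $d\ge3p$ the strategy escapes almost surely, whatever the step size and the number of offspring, although the function is coercive and has a single critical point.

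**Keywords:** evolution strategies, extreme values, Rosenbrock function, Mittag-Leffler law, Lamperti drift

**AMS 2000 Subject Classification:** 60G70, 60J05, 90C15

## 1. Introduction

A stochastic optimizer is called consistent if its outcome tends to the optimum value as the run gets longer. The limit law of the normalized outcome then describes its precision. Hüsler *et al.* (2003) proved that for random search near a nondegenerate minimum in $\mathbb R^d$ this law is Weibull, with shape parameter $\alpha=-d/2$ and normalization $n^{-2/d}$. They also simulated two evolution strategies on the Rosenbrock function, a comparison taken up again in Hüsler (2010).

The first of these strategies is the following, with $d=2$ and $\lambda=6$ in their study. Fix $\delta>0$, an integer $\lambda\ge2$ and a starting point $Z_0$. Given $Z_j$, draw $\lambda$ offspring $Z_j+\delta N_i$ with independent standard normal vectors $N_i$. Let $Z_{j+1}$ be the offspring with the smallest value of the objective function $g$. The outcome is $Y_n=\min_{1\le j\le n}g(Z_j)$.

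For random search only the neighborhood of the optimum matters. We ask whether this remains true for the evolution strategy. *If a valley is bent, without creating a critical point or changing the volume of any sublevel set, does the strategy stay consistent, and does its limit stay Weibull?*

We consider, for $d\ge2$, $p\ge2$, $a>0$ and a unit vector $x^*\in\mathbb R^{d-1}$,

$$g_p(x,y)=|x-x^*|^2+a\,(y-|x|^p)^2,\qquad x\in\mathbb R^{d-1},\ y\in\mathbb R. \tag{1}$$

The Rosenbrock function is the case $d=p=2$. Each $g_p$ is a positive definite quadratic form composed with a volume preserving shear. It is therefore coercive, its only critical point is the minimum point $(x^*,1)$, and the volumes of its sublevel sets do not depend on $p$.

The answer to both questions is no in general. The limit laws that occur are, for $s>0$ and $0\le\beta\le1$,

$$G_\beta(s)=1-\mathcal E_\beta(-s^{d/2}), \tag{2}$$

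where $\mathcal E_\beta(u)=\sum_{k\ge0}u^k/\Gamma(1+\beta k)$ is the Mittag-Leffler function and $\mathcal E_0(-u)=1/(1+u)$. Thus $G_1$ is the Weibull law of random search and $G_0$ is log-logistic. For $\beta<1$ the upper tail is polynomial, so $G_\beta$ is not an extreme value law.

To describe the exponent, consider the same strategy on the line, with $\delta=1$ and objective function $t^2$. Let $v_\lambda$ be the mean square of its steps in the stationary state. We show that $0<v_\lambda<2/\lambda$. For $p>2$ the behavior on $g_p$ is decided by

$$\beta=\frac{3p-d-(p-1)v_\lambda}{2p}. \tag{3}$$

The limit is Weibull if $\beta\ge1$, it is $G_\beta$ if $0\le\beta<1$, and the strategy is inconsistent if $\beta<0$. The case $p=2$ is exceptional: the limit is Weibull in every dimension.

Informally, far from the optimum the walls of the valley $y=|x|^p$ are so steep that selection hardly notices the slope of the floor. The strategy diffuses along the valley like a Bessel process of dimension $2-2\beta$. The growing circumference of the valley pushes it outward and the narrowing pushes it inward. The floor contributes a drift that is negligible for $p>2$, and that dominates by a logarithmic factor for $p=2$.

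The closest rigorous work on this strategy that we know is Chotard *et al.* (2015). They treat a linear function with a linear constraint, where the distance to the constraint is an ergodic chain and progress has constant speed. A noise-induced drift toward the wider part of a valley is known for stochastic gradient descent with small learning rate (Li *et al.*, 2022). Chains with drift of order $1/y$ were classified by Lamperti (1960). Georgiou and Wade (2014) and Lo and Wade (2017) added a second coordinate with finitely many values, and from Lo and Wade we take the idea of correcting a Lyapunov function by the solution of a Poisson equation. Mittag-Leffler laws for null recurrent processes go back to Darling and Kac (1957). For hitting times of small sets they appear in Pène *et al.* (2013) and Rechberger and Zweimüller (2020). We know of no earlier limit law or inconsistency result for this strategy on the functions (1).

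Section 2 adapts the hitting time arguments to a general objective function. Section 3 contains the main result, Theorem 2, and its proof. Section 4 gives examples.

## 2. Analytical Results for a General Objective Function

Let $A_u=\{g\le u\}$. In this section we assume:

**(A)** $g\ge0$ is continuous and coercive and vanishes only at $z^*$. Every set $\{g=u\}$ has volume zero, and $|A_u|\sim c_gu^{d/2}$ as $u\to0$, with $c_g>0$.

Let $\varphi_\delta$ be the density of $\delta N_1$ and $F_z$ the distribution function of $g(z+\delta N_1)$. The kernel $P$ of the chain $(Z_j)$ has the positive, jointly continuous density

$$\lambda\,\varphi_\delta(z'-z)\,\bigl(1-F_z(g(z'))\bigr)^{\lambda-1}.$$

We write $\mathcal A=P-I$. The letters $c,C$ denote positive constants that may change.

Fix a sublevel set $\mathcal K$ containing all points within distance 1 of $A_1$, and let $\nu$ be the uniform law on $\mathcal K$. Take $\sigma=c_01_{\mathcal K}$ with $c_0>0$ so small that $Q=P-\sigma\otimes\nu$ satisfies $Q\ge P/2$. We use the following standard facts on chains with such a density (Meyn and Tweedie, 1993, Chapters 8–10 and 14; Nummelin, 1984, Chapter 5).

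**(F1)** Either $|Z_n|\to\infty$ a.s. from every start (transience), or every set of positive volume is visited infinitely often a.s. from every start (recurrence). In the second case $\sum_{n\ge0}Q^n\sigma\equiv1$, and $\pi=\sum_{n\ge0}\nu Q^n$ is an invariant measure, finite on compact sets, with $\pi(\sigma)=1$. The chain is called positive recurrent if $\pi$ is finite and null recurrent otherwise.

**(F2)** Let $\Phi,f\ge0$ be continuous, with $\Phi$ coercive and $P\Phi$ locally bounded. If $\mathcal A\Phi\le-f$ outside a compact set, then the chain is recurrent and $\pi(f)<\infty$.

In the recurrent case put, for $\theta>0$,

$$R_\theta=\sum_{n\ge0}(1+\theta)^{-n-1}P^n,\qquad R'_\theta=\sum_{n\ge0}(1+\theta)^{-n-1}Q^n,\qquad B(\theta)=1+\nu R_\theta\sigma .$$

The resolvent identities for $P=Q+\sigma\otimes\nu$ give

$$R_\theta=R'_\theta+R'_\theta\sigma\otimes\nu R_\theta,\qquad \nu R_\theta=B(\theta)\pi_\theta,\qquad\text{where }\pi_\theta=\nu R'_\theta\uparrow\pi\text{ as }\theta\downarrow0. \tag{4}$$

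Hence $B(\theta)=1/(1-\pi_\theta(\sigma))\uparrow\infty$ and $\theta B(\theta)=1/\pi_\theta(\mathbb R^d)\downarrow1/\pi(\mathbb R^d)$. So if $t\mapsto B(1/t)$ is regularly varying, its index lies in $[0,1]$. Finally let $k(z)=\lambda\varphi_\delta(z^*-z)$.

**THEOREM 1** *Assume (A) and fix a starting point.*

*(i) If the chain is transient, then a.s. $g(Z_n)\to\infty$ and $Y_n$ is eventually equal to a positive random variable.*

*(ii) If the chain is recurrent and $B(1/t)$ is regularly varying with index $\beta$, then*

$$\Pr\bigl\{(c_g\pi(k)B(1/n))^{2/d}\,Y_n\le s\bigr\}\to G_\beta(s),\qquad s>0 .$$

*Under positive recurrence this applies with $B(1/n)\sim cn$ and $\beta=1$.*

*(iii) If the chain is recurrent and $Y_n/a_n$ converges in distribution to a law on $(0,\infty)$ for some $a_n>0$, then this law is, up to scale, one of the $G_\beta$ with $0\le\beta\le1$.*

**Proof:** Part (i) holds because $g$ is coercive and $Z_j\ne z^*$ a.s. for $j\ge1$.

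Assume recurrence. Let $k_u(z)=P(z,A_u)/|A_u|$, so that $k_u\to k$ pointwise as $u\to0$. The value of $\varphi_\delta$ at a point is at most a constant times its integral over the unit ball around that point. Therefore $k_u\le C\,P1_{\mathcal K}$ for $u\le1$.

Since $P1_{\mathcal K}=Q1_{\mathcal K}+\sigma$, (F1) shows that $R'_\theta k_u\le C$. Since $\pi(P1_{\mathcal K})=\pi(\mathcal K)<\infty$, we also have $\pi_\theta(k_u)\to\pi(k)\in(0,\infty)$ as $u,\theta\to0$. Moreover $R'_\theta\sigma\uparrow1$, uniformly on $\mathcal K$ by Dini's theorem. By (4),

$$D(z):=\sum_{n\ge1}(1+\theta)^{-n}P^n(z,A_u)=|A_u|R_\theta k_u(z)\sim X:=\pi(k)|A_u|B(\theta),$$

for each $z$ and uniformly on $\mathcal K$. Let $H_u=\min\{j\ge1:Z_j\in A_u\}$. The strong Markov property gives $D(z)=E_z[(1+\theta)^{-H_u}(1+D(Z_{H_u}))]$, whence

$$E_z(1+\theta)^{-H_u}\sim\frac{X}{1+X}\qquad\text{as }u,\theta\to0. \tag{5}$$

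For (ii), choose $u_n$ with $c_g\pi(k)B(1/n)u_n^{d/2}=\tau>0$. Then (5) gives $E_z\exp(-sH_{u_n}/n)\to\tau/(\tau+s^\beta)$ for all $s>0$. This is the Laplace–Stieltjes transform of the distribution function $t\mapsto1-\mathcal E_\beta(-\tau t^\beta)$, which is defective if $\beta=0$. The continuity theorem (Feller, 1971, XIII.1) yields

$$\Pr\{Y_n\le u_n\}=\Pr\{H_{u_n}\le n\}\to1-\mathcal E_\beta(-\tau).$$

For (iii), suppose that $b_nY_n^{d/2}$ converges in distribution to $\mathcal Y\in(0,\infty)$. We may take $b_n$ nondecreasing. Indeed, the sequence $b'_n$ defined by $E\exp(-b'_nY_n^{d/2})=Ee^{-\mathcal Y}$ is nondecreasing, and $b_n'\sim b_n$.

Let $\Xi$ be an independent standard exponential variable and $T=\lceil\Xi/\log(1+\theta)\rceil$. By (5), $\log(B(\theta)Y_T^{d/2})$ converges in distribution to a logistic law, whose characteristic function has no zeros. Conditioning on $\Xi$ gives, for real $\omega$,

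$$E\bigl(B(\theta)Y_T^{d/2}\bigr)^{i\omega}=E\,\mathcal Y^{i\omega}\cdot E\bigl(B(\theta)/b_T\bigr)^{i\omega}+o(1).$$

By Lévy's theorem, $b_T/B(\theta)$ converges to a law on $(0,\infty)$. It is a nondecreasing function of $\Xi$, so convergence of quantiles shows that $b_{\lceil s/\log(1+\theta)\rceil}/B(\theta)$ has a finite positive limit for all but countably many $s>0$. Hence $b_n$, and with it $B(1/t)$, is regularly varying (Feller, 1971, VIII.8). Now apply (ii). ■

## 3. Analytical Results for Rosenbrock Valleys

From now on $g=g_p$. Condition (A) holds, with $|A_u|=c_da^{-1/2}u^{d/2}$, where $c_d$ is the volume of the unit ball.

**THEOREM 2** *Let $d\ge2$, $p\ge2$, $a>0$, $\delta>0$ and $\lambda\ge2$. For $p>2$ define $\beta$ by (3). The following holds for every starting point, with a constant $c>0$ that does not depend on it.*

*(a) If $p=2$, or if $p>2$ and $\beta>1$, the chain is positive recurrent and*

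$$\Pr\{c\,n^{2/d}Y_n\le s\}\to1-\exp(-s^{d/2}),\qquad s>0.$$

*(b) If $p>2$ and $0\le\beta\le1$, the chain is null recurrent and*

$$\Pr\{c\,b_n^{2/d}Y_n\le s\}\to G_\beta(s),\quad s>0,\qquad\text{where } b_n=\begin{cases}n/\log n&\text{if }\beta=1,\\ n^\beta&\text{if }0<\beta<1,\\ \log n&\text{if }\beta=0.\end{cases}$$

*(c) If $p>2$ and $\beta<0$, then a.s. $g_p(Z_n)\to\infty$ and $\lim_nY_n>0$.*

The proof needs three lemmas. We write $z=(x,y)$, $r=|x|$, $q=y-r^p$ and $\rho(y)=\max(y,1)^{1/p}$. The selected one of the $N_i$ is denoted by $N_*$, so $|N_*|\le\max_i|N_i|$.

One observation is used twice. If $V\ge0$ is Lipschitz and $\limsup_{V\to\infty}\mathcal AV<0$, then for small $\eta>0$ the function $W=e^{\eta V}$ satisfies

$$PW\le\varrho W+C\qquad\text{with some }\varrho<1. \tag{6}$$

This follows from $e^s\le1+s+s^2e^{|s|}$ and the Gaussian tail of $\max_i|N_i|$.

### 3.1. Motion Across the Valley

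Let $\Pi$ be the kernel of the strategy on the line. From $T_0=t$ it moves to the point $T_1$ of smallest modulus among $t+\xi_1,\dots,t+\xi_\lambda$, where the $\xi_i$ are independent standard normal variables.

As $|t|\to\infty$, the drift of $|t|$ tends to $-E\max_i\xi_i<0$, so (6) holds for $\Pi$ with $V=|t|$. By Theorem 15.0.1 of Meyn and Tweedie (1993), there is a stationary law $\mu$ with an exponential moment, and for bounded $m$

$$|\Pi^nm(t)-\mu(m)|\le Ce^{\eta|t|}\varrho_1^n\qquad\text{with some }\varrho_1<1.$$

Put $w(t)=E_t(T_1-t)^2$, so that $v_\lambda=\mu(w)$.

**LEMMA 1** *We have $0<v_\lambda<2/\lambda$, and $w$ and $w'$ are bounded. If $m$ and $m'$ are bounded, there is a function $\zeta$ with*

$$\Pi\zeta-\zeta=\mu(m)-m,\qquad|\zeta(t)|+|\zeta'(t)|\le C(1+|t|).$$

**Proof:** Take $\zeta=\sum_{n\ge0}(\Pi^nm-\mu(m))$. The $n$-th term is at most $C\min(1,e^{\eta|t|}\varrho_1^n)$ in modulus, so $|\zeta|\le C(1+|t|)$. Write $\Pi\zeta(t)$ and $w(t)$ as integrals against the joint density of the points $t+\xi_i$, and differentiate under the integral. This bounds $w'$ and $(\Pi\zeta)'$, and hence $\zeta'$. Also $0<w\le\lambda$.

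It remains to show $v_\lambda<2/\lambda$. Let $f$, $\bar F$ and $\gamma=f/\bar F$ be the density, survival function and hazard rate of $|t+\xi_1|$. The function $(\log f)'(s)=t\tanh(ts)-s$ is concave on $s\ge0$, vanishes at 0 and tends to $-\infty$. So $f$ is increasing up to its mode and strictly log-concave after it. Thus $\gamma$ is strictly increasing, and $s\gamma(s)>-\log\bar F(s)$ for $s>0$.

The variable $T_1$ has density $\lambda\varphi_1(s-t)\bar F(|s|)^{\lambda-1}$, and $-\log\bar F(|T_1|)$ is exponential with mean $1/\lambda$. Integration by parts gives

$$E_t[T_1(T_1-t)]=1-(\lambda-1)E_t\bigl[|T_1|\gamma(|T_1|)\bigr]<1-\frac{\lambda-1}{\lambda}=\frac1\lambda .$$

In the stationary state $v_\lambda=2E[T_1(T_1-T_0)]$, which proves the bound. ■

### 3.2. Behavior Away from the Valley

Let $\psi$ be a convex $C^2$ function that vanishes on $[0,\infty)$, has slope $-L_1<0$ near $-\infty$, and satisfies $\psi''\le1/(10\delta)$. Put

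$$V(z)=|r-\rho(y)|+\psi(y).$$

This function is Lipschitz and vanishes on the part $y=r^p\ge1$ of the valley.

**LEMMA 2** *If $L_1$ is large enough, then $\limsup_{V\to\infty}\mathcal AV<0$.*

**Proof:** It suffices to show that every sequence of points with $V\to\infty$ has a subsequence along which $\limsup\mathcal AV<0$. After passing to a subsequence, one of three cases holds. In each case the function $u\mapsto g(z+u)-g(z)$, multiplied by a positive factor, converges locally uniformly. The limit has no ties a.s., so $N_*$ converges a.s. and in all moments to the choice made by the limit function.

*Case 1: $r\to\infty$.* Then $|r-\rho(y)|\to\infty$. We may assume that $r-\rho(y)$ has a constant sign $\varsigma$ and that $x/r\to\omega$. We have $|q|\ge r^{p-1}|r-\rho(y)|$, while $q$ varies by $O(r^{p-1})$ at bounded distance. Hence $\nabla g(z+u)/(2ap|q|r^{p-1})\to(\varsigma\omega,0)$.

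The drift of $\varsigma r$ therefore tends to $-\delta E\max_i\xi_i<-0.56\,\delta$, and the last coordinate of $N_*$ becomes standard normal. As $\rho$ is $\frac12$-Lipschitz, it contributes at most $0.4\,\delta$ in the limit. The function $\psi$ contributes at most $0.05\,\delta$. The sum is negative.

*Case 2: $x$ converges and $y\to+\infty$.* In the limit the step $u=(u_x,u_y)$ is selected by maximizing $|x+u_x|^p-u_y$. The density of the selected $u_x$ with respect to its Gaussian law is an increasing function of $|x+u_x|$. By Chebyshev's association inequality, the limiting drift of $r$ is at least its value without selection, which is strictly positive. The limiting drift of $V$ is its negative.

*Case 3: $x$ converges and $y\to-\infty$.* Now $|x+u_x|^p-u_y$ is minimized. The limit of $\mathcal AV$ is $m_1(x)-L_1m_2(x)$, where $m_1$ and $m_2$ are the drifts of $|r-1|$ and of $y$ under this selection. Both are continuous and do not depend on $L_1$. We have $m_2>0$, because selection strictly favors large $u_y$. As in Case 1, $m_1(x)\to-\delta E\max_i\xi_i$ as $|x|\to\infty$. So a large $L_1$ makes $m_1-L_1m_2$ negative everywhere. ■

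We fix such an $L_1$, and a function $W=e^{\eta V}$ that satisfies (6).

### 3.3. Behavior Near the Valley

The next lemma constructs a coordinate along the valley whose drift is that of a Bessel process.

**LEMMA 3** *There is a continuous function $S\ge1+y_+$ such that $S+V$ is coercive, $|S(z')-S(z)|\le C(1+|z'-z|)$, and the following holds for all small $\varepsilon>0$. If $p>2$, then uniformly on $\mathbb R^d$*

$$\mathcal AS=\frac{\delta^2(1-2\beta)}{2S}+O(WS^{-1-\varepsilon}),\qquad E_z\bigl(S(Z_1)-S(z)\bigr)^2=\delta^2+O(WS^{-\varepsilon}). \tag{7}$$

*If $p=2$, the same holds with $\beta$ replaced by 2 and with $\le$ in the first relation.*

**Proof:** For $p=2$ we set $\beta=2$ in this proof and in Section 3.4. Define

$$m(t)=\frac{\delta^2}{2p}\bigl[d-2p+(p-1)w(t)\bigr]-L_2(1-t^2)_+^2 .$$

Here $L_2=0$ if $p>2$, and then $\mu(m)=\delta^2(1-2\beta)/2$ by (3). If $p=2$, choose $L_2>0$ so that the same equality holds. Let $\zeta$ be given by Lemma 1.

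Let $\chi$ be smooth and nondecreasing, zero near 0, with $\chi'(r)=r^{1-p}/p$ for $r\ge1$. Put

$$t=\frac{r-\rho(y)}\delta,\qquad U=y+\chi(r),\qquad S=2+y_++\chi(r)+\Bigl[\frac{\zeta(t)}{\max(y,1)}\Bigr]_{-1}^{1},$$

where the bracket denotes truncation to $[-1,1]$. All claims except (7) are clear. The point of $U$ is that $\nabla U\cdot\nabla q=0$ for $r\ge1$.

The left sides in (7) are bounded. So (7) is trivial where $W\ge S^2$, and also where $S$ is bounded. In the remaining region $y$ is large, and with $\ell=\log y$ we have $|t|=O(\ell)$ and $S=y+O(\ell)$. We work there and write

$$\rho=\rho(y),\qquad\omega=x/r,\qquad\Theta=ap^2\delta^2\rho^{2p-2}.$$

The event $\max_i|N_i|>\ell$ has probability smaller than any power of $1/y$. All quantities below grow at most polynomially in $y$ and $\max_i|N_i|$, so this event contributes $O(y^{-2})$ to every expectation. On its complement the truncations in $S$ are inactive.

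*Step 1: selection is almost one-dimensional.* Let $\xi_i$ be the component of $N_i$ in the direction $(\omega,0)$. For $|N_i|\le\ell$, Taylor expansion gives

$$t(z+\delta N_i)=t+\xi_i+O(\ell^2/\rho),\qquad g(z+\delta N_i)=|x-x^*|^2+\Theta\bigl[(t+\xi_i)^2+O(\ell^3/\rho)\bigr]. \tag{8}$$

Here the term $|x-x^*|^2$ of $g$ changes by $O(\rho\ell)$, which is $\Theta\cdot O(\ell/\rho)$ because $p\ge2$.

Uniformly in $t$, the variable $(t+\xi_i)^2$ falls into a given interval of length $s$ with probability $O(\sqrt s)$. So, except with probability $O(\ell^{3/2}\rho^{-1/2})$, the selected offspring is the one that minimizes $|t+\xi_i|$. The index of that offspring is independent of all other components of the $N_i$. Consequently, up to errors $O(\rho^{-1/3})$:

- $N_*$ has second moment $w(t)$ in the direction $(\omega,0)$, and second moment 1 in each orthogonal direction;
- $E_z\zeta(t(Z_1))=\Pi\zeta(t)$.

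The increment of $S$ is $\delta$ times the last coordinate of $N_*$, up to $O(\ell/\rho)$. This proves the second relation in (7).

*Step 2: sensitivity of selection.* Let $\tilde z=z+\delta N_1$. In polar coordinates for $(x-x^*,\sqrt a\,q)$ one sees that $g(\tilde z)$ has a density $f$, continuous on $[0,\infty)$, with $f(u)\le Cu^{d/2-1}$ uniformly in $z$. Put $\Lambda=\lambda(1-F_z)^{\lambda-1}$ and

$$J=-E\,\Lambda'(g(\tilde z))=\lambda(\lambda-1)\int f^2(1-F_z)^{\lambda-2}\,du .$$

We claim that

$$J\le C\ell/\Theta,\qquad\text{and}\qquad J\ge c\,\ell/\Theta\ \text{ if }|t|\le1. \tag{9}$$

For the upper bound write $f=f_0+f_1$, where $f_0$ comes from the event $|N_1|\le\ell$. Then $\int f_1^2\le E[f(g(\tilde z));|N_1|>\ell]$ is smaller than any power of $1/y$, and $f_0\le y^C$.

On $|N_1|\le\ell$ we have $|q(\tilde z)|=O(\ell\rho^{p-1})$. So the second derivative of $g(\tilde z)$ in $\xi_1$ is $(2+o(1))\Theta\ge\Theta$. A function $j$ on an interval with $j''\ge\Theta$ satisfies $j'^2\ge2\Theta(j-\min j)$, and hence $|j^{-1}(A)|\le C\sqrt{|A|/\Theta}$ for every Borel set $A$. Conditioning on the other components of $N_1$ gives $\int_Af_0\le C\sqrt{|A|/\Theta}$. With $A=\{f_0>s\}$ we obtain

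$$|\{f_0>s\}|\le\min\bigl(1/s,\ C/(\Theta s^2)\bigr).$$

Therefore

$$\int f_0^2=\int_0^{y^C}2s\,|\{f_0>s\}|\,ds\le\frac2\Theta+\frac C\Theta\log(\Theta y^C)\le\frac{C\ell}\Theta .$$

For the lower bound let $\tilde f$ and $\tilde F$ be the density and distribution function of $(g(\tilde z)-|x-x^*|^2)/\Theta$. By (8), $\tilde F$ is uniformly within $O(\rho^{-1/3})$ of the distribution function of $(t+\xi_1)^2$. If $|t|\le1$, then $1-\tilde F\ge c$ on $[0,1]$, and the interval $(4^{-j-1},4^{-j}]$ has mass at least $c2^{-j}$ whenever $1\le2^j\le\rho^{1/4}$. By the Cauchy–Schwarz inequality, each of these intervals contributes at least $c$ to $\int\tilde f^2$. There are at least $c\ell$ of them, which proves (9).

*Step 3: the drift of $U$.* The law of $Z_1$ has density $\Lambda\circ g$ with respect to that of $\tilde z$. Gaussian integration by parts gives

$$E_z[\delta N_*\cdot\nabla U(Z_1)]=\delta^2E_z\operatorname{tr}\nabla^2U(Z_1)-I,\qquad I=-\delta^2E\bigl[\Lambda'(g(\tilde z))\,(\nabla U\cdot\nabla g)(\tilde z)\bigr].$$

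The walls of the valley drop out of $I$. Indeed, for $r\ge1$,

$$\nabla U\cdot\nabla g=\tfrac2p\,r^{1-p}(r-x^*\cdot x/r).$$

Since $\Lambda'\le0$, it follows that

$$I=(1+o(1))\tfrac{2\delta^2}p\rho^{2-p}J+O(y^{-2}).$$

If $p>2$, then (9) gives $I=O(\ell\rho^{4-3p})+O(y^{-2})=O(y^{-1-\varepsilon})$. If $p=2$, then $\Theta=4a\delta^2y$, and for large $y$

$$I\ge c\,\frac\ell y\,1_{\{|t|\le1\}}-O(y^{-2})\ge\frac{L_2(1-t^2)_+^2}{y}-O(y^{-2}).$$

The Hessian of $U$ at $z$ has the eigenvalue $(1-p)r^{-p}/p$ in the direction $(\omega,0)$. It has the eigenvalue $r^{-p}/p$ in the $d-2$ other directions of $x$, and 0 in the direction of $y$. The third derivatives near $z$ are $O(\rho^{-p-1})$, and $r^{-p}=y^{-1}(1+O(\ell/\rho))$. Expanding $U(z)$ about $Z_1$ and using Step 1, we get

$$\begin{aligned}\mathcal AU&=E_z[\delta N_*\cdot\nabla U(Z_1)]-\tfrac{\delta^2}2E_z[N_*^T\nabla^2U(z)N_*]+O(y^{-1-\varepsilon})\\&=\frac{\delta^2}{py}\Bigl[d-1-p-\frac{(1-p)w(t)+d-2}2\Bigr]-I+O(y^{-1-\varepsilon}).\end{aligned}$$

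Thus $\mathcal AU=m(t)/y+O(y^{-1-\varepsilon})$ if $p>2$, and the same holds with $\le$ if $p=2$.

Finally, by Step 1 the last term of $S$ has drift

$$\frac{\Pi\zeta(t)-\zeta(t)}y+O(y^{-1-\varepsilon})=\frac{\mu(m)-m(t)}y+O(y^{-1-\varepsilon}).$$

Adding the two drifts and using $S=y+O(\ell)$ gives the first relation in (7). ■

### 3.4. Proof of Theorem 2

Let

$$\mathcal Lh=\frac{\delta^2}2\Bigl(h''+\frac{1-2\beta}sh'\Bigr).$$

Suppose that $|h^{(i)}(s)|\le Cs^{\gamma-i}$ for $s\ge1$ and $i=1,2,3$. The increments of $S$ have bounded moments of all orders, so Taylor's formula and (7) give

$$\mathcal A\,h(S)=(\mathcal Lh)(S)+O(WS^{\gamma-2-\varepsilon}). \tag{10}$$

The implied constant depends on $h$ only through $C$ and $\gamma$. For $p=2$ this holds with $\le$, provided that $h'\ge0$.

To absorb the error, put $\widetilde W=L_3W(S+s_0)^{\gamma-2-\varepsilon}$. By (6), $P\widetilde W\le(\varrho+C/s_0)\widetilde W+CL_3(S+s_0)^{\gamma-2-\varepsilon}$, with $C$ independent of $s_0\ge1$. Choose first $s_0$ and then $L_3$ large. If $\mathcal Lh\le-cs^{\gamma-2-\varepsilon/2}$, we obtain

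$$\mathcal A\bigl(h(S)+\widetilde W\bigr)\le-cS^{\gamma-2-\varepsilon/2}-(2W-C)S^{\gamma-2-\varepsilon}\le-WS^{\gamma-2-\varepsilon} \tag{11}$$

outside a compact set. The last step uses that $S$ or $W$ is large there.

*Transience.* Let $\beta<0$, and take $h(s)=s^\beta$ and $\gamma=\beta$. Then $\mathcal Lh=-\frac12\delta^2\beta^2s^{\beta-2}$. By (11), the positive continuous function $\Phi=h(S)+\widetilde W$ is superharmonic outside a closed ball $\mathcal K'$. It tends to 0 along the valley, where $W=1$. Far along the valley, the probability of ever reaching $\mathcal K'$ is thus at most $\Phi(z)/\min_{\mathcal K'}\Phi<1$. Now (F1) and Theorem 1(i) give (c).

*Recurrence.* Let $\beta\ge0$ and $\gamma=2\beta$, and put

$$h_\pm(s)=\int_1^su^{2\beta-1}(1\pm u^{-\varepsilon/2})\,du,\qquad\text{so that}\qquad\mathcal Lh_\pm=\mp\tfrac14\delta^2\varepsilon\,s^{2\beta-2-\varepsilon/2}.$$

The function $h_+(S)+\widetilde W$ is coercive. By (11) and (F2) the chain is recurrent, and

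$$\pi(WS^{2\beta-2-\varepsilon})<\infty. \tag{12}$$

If $\beta>1$, which includes $p=2$, take $\varepsilon\le2\beta-2$. Then $\pi$ is finite, and Theorem 1(ii) gives (a).

*The null recurrent case.* Let $p>2$ and $0\le\beta\le1$. Put $\bar h(s)=\int_1^su^{2\beta-1}du$, so that $\mathcal L\bar h=0$. By (10) and (12), the number $\Gamma_0=\pi(\mathcal A\bar h(S))$ is well defined. We first show that $\Gamma_0>0$. Telescoping and $\pi(\sigma)=1$ give

$$\nu Q^n\bar h(S)=\nu\bar h(S)+\sum_{j<n}\nu Q^j\bigl(\mathcal A\bar h(S)-\sigma\cdot\nu\bar h(S)\bigr)\longrightarrow\Gamma_0 .$$

By (11) applied to $-h_-$, the function $h_-(S)-\widetilde W$ is subharmonic outside a compact set $\mathcal K'\supset\mathcal K$. It tends to infinity along the valley. Choose $L_4\ge0$ so large that

$$\Psi=\bigl(h_-(S)-\widetilde W-L_4\bigr)_+$$

vanishes on $\mathcal K'$. Outside $\mathcal K'$ we have $Q=P$, so Jensen's inequality shows that $Q\Psi\ge\Psi$ everywhere. Also $\Psi\le\bar h(S)$, and $\Psi$ is positive on a nonempty open set. Hence

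$$\Gamma_0\ge\nu Q\Psi\ge\tfrac12\nu P\Psi>0 .$$

Next we determine $B(\theta)$. Let $K_\beta$ be the modified Bessel function of the second kind, and let $M(u)=u^{1-\beta}K_{1-\beta}(u)$. The function $M$ is positive and decreasing, and $uM'(u)$ and $u^2M''(u)$ are bounded. As $u\to0$, $M(u)$ has a finite limit if $\beta<1$, and $M(u)\sim\log(1/u)$ if $\beta=1$. With $\kappa=\sqrt{2\theta}/\delta$ define

$$h_\theta(s)=\frac{(\kappa s)^\beta K_\beta(\kappa s)}{\kappa^{2\beta}M(\kappa)} .$$

This function is bounded on $[1,\infty)$, and

$$\mathcal Lh_\theta=\theta h_\theta,\qquad h_\theta'(s)=-s^{2\beta-1}\frac{M(\kappa s)}{M(\kappa)} .$$

So (10) applies with $\gamma=2\beta$, uniformly in $\theta\le1$. As $\theta\to0$ we have $h_\theta'\to-\bar h'$. The expansion of $K_\beta$ at 0 gives $h_\theta(s)\sim c\,b_{1/\theta}$ locally uniformly in $s$, with $b$ as in the theorem. In particular $\theta h_\theta\to0$.

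It follows that $(\theta-\mathcal A)h_\theta(S)$ converges pointwise to $\mathcal A\bar h(S)$ and is bounded in modulus by $CWS^{2\beta-2-\varepsilon}$. Since $R_\theta$ inverts $\theta-\mathcal A$ on bounded functions, (4), (12) and dominated convergence yield

$$\nu h_\theta(S)=B(\theta)\,\pi_\theta\bigl((\theta-\mathcal A)h_\theta(S)\bigr)=B(\theta)\bigl(\Gamma_0+o(1)\bigr).$$

Therefore $B(\theta)\sim c\,b_{1/\theta}/\Gamma_0$. Then $\theta B(\theta)\to0$, so $\pi$ is infinite, and Theorem 1(ii) gives (b). ■

## 4. Examples

All statements below concern the limit $n\to\infty$ with the other parameters fixed. They do not say how long a run must be before the limit is visible.

**EXAMPLE 1** For the Rosenbrock function, $d=p=2$, the variable $nY_n$ is asymptotically exponential for all $a$, $\delta$ and $\lambda\ge2$. Hence $\alpha=-1$, as for random search. The estimates $-0.652$ and $-0.783$ that Hüsler *et al.* (2003) report for this strategy after 100 and 50 steps are therefore not the limiting shape.

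**EXAMPLE 2** Let $d=2$ and put $p_\lambda=(2-v_\lambda)/(1-v_\lambda)$. By Lemma 1, $2<p_\lambda<\infty$, and $p_6<5/2$. The limit is Weibull for $p=2$ and for $p\ge p_\lambda$. For $2<p<p_\lambda$ it is not an extreme value law, and $Y_n$ is of order $n^{-\beta}$ with $\beta<1$. As $p\downarrow2$, the exponent tends to $1-v_\lambda/4$ and not to 1. Thus the Rosenbrock function is an isolated point of the set of $p\ge2$ with a Weibull limit.

**EXAMPLE 3** Let $p=4$, so that $g_p$ is a polynomial, and let $\lambda\ge6$. Then $8\beta=12-d-3v_\lambda$ with $0<3v_\lambda<1$. For all $a$ and $\delta$ the classification is as follows.

| Dimension | Chain | Outcome $Y_n$ |
|---|---|---|
| $d=2,3$ | positive recurrent | order $n^{-2/d}$, Weibull limit |
| $4\le d\le11$ | null recurrent | order $n^{-2\beta/d}$, limit $G_\beta$ with $0<\beta<1$ |
| $d\ge12$ | transient | does not converge to the optimum |

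**EXAMPLE 4** If $p>2$ and $d\ge3p$, then $\beta<0$ for every $\lambda\ge2$. No constant step size and no fixed number of offspring makes the strategy consistent, even when it starts at the optimum. Random search with a positive continuous density still converges at the rate $n^{-2/d}$.

**EXAMPLE 5** Let $d=6$. As $p$ runs through $(2,\infty)$, the exponent $\beta$ increases from $-v_\lambda/4<0$ to $(3-v_\lambda)/2>1$. For each $\lambda\ge2$, every law allowed by Theorem 1(iii) in this dimension therefore occurs in the family (1).
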